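\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}[section]

\newcommand{\dom}{\mathsf{dom}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\masc}{\ensuremath{\mathsf{MASC}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Tight Approximation Thresholds for Covering\\ Multiple Adaptive Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider covering several integer-valued adaptive-submodular functions, each with goal value $Q$, so as to minimize the expected sum of cover times. We show that, unless $NP=RP$, the best polynomial-time approximation ratio as $Q\to\infty$ is $(\eu\pm o(1))\ln Q$ for an arbitrary number of functions, and $(\frac43\pm o(1))\ln Q$ for two functions. The first ratio is attained by a reweighted greedy policy, whose guarantee $\eu\ln Q+4$ improves on the known $4\ln Q+4$. Harris and Nagarajan exhibited a gap of $1.3\,(1+\ln Q)$ for one function, one algorithm and $Q=1$. With two functions, and under the same complexity assumption, this gap holds for every efficient algorithm and every large $Q$. By contrast, any fixed number of deterministic functions admits ratio $\ln Q+O(1)$.
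\end{abstract}

\section{Introduction}
Adaptive submodularity~\cite{GK11} is meant to carry the guarantees of submodular optimization over to sequential decisions with correlated outcomes. For covering problems, the guarantee to be carried over is the ratio $1+\ln Q$ of set cover. Harris and Nagarajan~\cite{HN24} showed that something is lost: the greedy policy can be worse than this by a factor of $1.3$. Their example has $Q=1$ and concerns one algorithm. It raises the question whether such a loss can multiply $\ln Q$ when $Q$ is large, and whether a better algorithm can avoid it. We answer both questions for the problem of covering multiple functions, introduced in~\cite{ACN}. Here the loss does multiply $\ln Q$, no efficient algorithm avoids it unless $NP=RP$, and its value is $4/3$ for two functions and $\eu=2.718\ldots$ in general.

\subsection{Problem Definition}\label{sec:def}
We use the model of \cite{ACN,HN24}. We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $H_r=\sum_{j=1}^r 1/j$.

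\paragraph{Random items.} There is a set $E$ of $n$ items. Item $e$ has a cost $c_e>0$ and a random outcome $\Phi_e$ with finite range. The vector $\Phi$ of outcomes has a known joint distribution, which need not be a product distribution. A \emph{partial realization} $\psi$ lists outcomes for a subset $\dom(\psi)\subseteq E$. We only consider partial realizations of positive probability. We write $\psi\preccurlyeq\psi'$ when $\psi'$ extends $\psi$, and conditioning on $\psi$ means conditioning on the event $\psi\preccurlyeq\Phi$.

\paragraph{Utility functions.} There are $k$ functions $f_1,\dots,f_k$ that map partial realizations to $\{0,1,\dots,Q\}$. The \emph{residual} of $f_i$ is $r_i(\psi)=Q-f_i(\psi)$, and $f_i$ is \emph{covered} when its residual is zero. No function is covered initially. The marginal benefit of an item $e\notin\dom(\psi)$ is
\[\Delta_i(e|\psi)=\E\big[f_i(\psi\cup(e,\Phi_e))-f_i(\psi)\mid\psi\big].\]
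Every $f_i$ is required to have the following three properties.

\begin{defn}\label{def:props}
The function $f_i$ is {\bf monotone} if $f_i(\psi)\le f_i(\psi')$ whenever $\psi\preccurlyeq\psi'$. It is {\bf coverable} if $f_i(\psi)=Q$ whenever $\dom(\psi)=E$. It is {\bf adaptive submodular} if $\Delta_i(e|\psi)\ge\Delta_i(e|\psi')$ whenever $\psi\preccurlyeq\psi'$ and $e\notin\dom(\psi')$.
\end{defn}

\paragraph{Multiple adaptive-submodular cover (\masc).} A policy $\pi$ selects items one by one, based on the outcomes seen so far, until all functions are covered. Selecting $e$ takes $c_e$ units of time, after which $\Phi_e$ is observed. Let $C_i(\pi)$ be the random time at which $f_i$ becomes covered. For a fixed $p\ge1$, the objective is to minimize
\[\cost_p(\pi)=\Big(\sum_{i=1}^k\E\big[C_i(\pi)^p\big]\Big)^{1/p}.\]
Unless stated otherwise, $p=1$. The problem studied in \cite{HN24} is the case $k=p=1$.

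\paragraph{Remark:} A policy is \emph{efficient} if it computes each selection in polynomial time, possibly using randomness, given access to $f_i$, $\Delta_i$ and posterior probabilities. Our hard instances have polynomial-size descriptions from which all these quantities can be computed in polynomial time, and the policy may read the description.

\subsection{Reweighted Greedy Policy}
Algorithm~\ref{alg} has a parameter $\theta\in[0,1)$. For $\theta=0$ it is the greedy policy of \cite{AG11,ACN}, which adds up the expected fractions of the residuals that an item removes. A positive $\theta$ gives slightly more weight to the functions that are far from being covered.

\begin{algorithm}[h]
\caption{Reweighted Greedy Policy $\pi_\theta$.\label{alg}}
\begin{algorithmic}[1]
\State $\psi\gets\emptyset$
\While{some $r_i(\psi)>0$}
\State select an item $e\notin\dom(\psi)$ of maximum \emph{score} $\displaystyle\frac1{c_e}\sum_{i:\,r_i(\psi)>0}\frac{\Delta_i(e|\psi)}{r_i(\psi)^{1-\theta}}$
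\State observe $\Phi_e$ and set $\psi\gets\psi\cup(e,\Phi_e)$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Prior Results}
For a \emph{single} function, greedy has ratio $1+\ln Q$ when the items are deterministic~\cite{W82} or independent~\cite{HKP21}. The leading constant $1$ cannot be improved, already for set cover, unless $P=NP$~\cite{DS14}. The same ratio was claimed for correlated items in \cite{GK11}, but \cite{NS17} found an error in the proof, and the example of \cite{HN24} refutes the statement. Valid bounds are $1+\ln(nQc_{\max})$, due to \cite{EKM21}, and $4(1+\ln Q)$, due to \cite{ACN}.

For \emph{multiple} functions, the deterministic problem is known as submodular ranking. Azar and Gamzu~\cite{AG11} proved a ratio of $4(2+\ln Q)$ for it with unit costs, and \cite{INZ16} obtained $O(\ln Q)$ for independent items. The best published bound for \masc is that of \cite{ACN}: the policy $\pi_0$ has ratio $4(1+\ln Q)$, and more generally $(p+1)^{1+1/p}(1+\ln Q)$ for $\cost_p$. At $Q=1$ the problem contains min-sum set cover, for which it is NP-hard to beat the factor $4$~\cite{FLT04}, or the factor $(p+1)^{1+1/p}$ for general $p$~\cite{BBFT21}. For large $Q$, these papers leave the leading constant between $1$ and $4$.

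\subsection{Our Results}
Our main result is a lower bound that exceeds the set cover threshold by a constant factor.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $k\ge2$ and every sufficiently large integer $Q$, it is NP-hard to approximate the optimal $\cost_1$ of \masc with $k$ functions and goal value $Q$ within $\big(\frac{2k}{k+1}-\varepsilon\big)\ln Q$.
\item[(b)] For every $p\ge1$ there is a constant $k$ such that, for every sufficiently large integer $Q$, it is NP-hard to approximate the optimal $\cost_p$ of \masc with $k$ functions and goal value $Q$ within $(\eu-\varepsilon)\ln Q$.
\end{enumerate}
No efficient policy achieves these ratios unless $NP=RP$.
\end{theorem}

The reweighted greedy policy matches part (b), and the ordinary greedy policy matches part (a) for $k=2$.

\begin{theorem}\label{thm:alg}
Let $p\ge1$ and $\theta=p/(\ln Q+p+1)$. For any number of functions, $\pi_\theta$ approximates $\cost_p$ within
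\[\eu\ln Q+(p+1)^{1+1/p}.\]
For $p=1$ this ratio is $\eu\ln Q+4$.
\end{theorem}

\begin{theorem}\label{thm:two}
For two functions, $\pi_0$ approximates $\cost_1$ within $(\frac43+o(1))\ln Q$ as $Q\to\infty$.
\end{theorem}

Unless $NP=RP$, neither constant in Theorem~\ref{thm:alg} can be lowered: the first by Theorem~\ref{thm:hard}, and the second by the case $Q=1$. The theorem also reduces the dependence on $p$ from $O(p\,(1+\ln Q))$ to $O(p+\ln Q)$, although our policy, unlike that of \cite{ACN}, needs to know $p$.

Theorem~\ref{thm:hard} uses only a constant number of functions. The following simple observation shows that the factor lost there is due to the random outcomes.

\begin{prop}\label{prop:det}
For deterministic items and any fixed $k$, a randomized algorithm with expected polynomial running time approximates $\cost_1$ within $\ln Q+\ln k+2$.
\end{prop}

Our lower bounds need at least two functions and correlated items. We make no claim of optimality for a single function or for independent items, and the exact constant for each fixed $k\ge3$ remains open.

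\section{Hard Instance for All Efficient Policies}\label{sec:hard}
This section proves Theorem~\ref{thm:hard}.

The instance has $m$ \emph{positions}, functions $f_1,\dots,f_m$, and a random \emph{secret}. A policy that knows the secret covers $f_s$ with $K$ items at each of the positions $1,\dots,s$. It therefore reuses for $f_s$ all the work done for $f_1,\dots,f_{s-1}$. A policy that does not know the secret must sweep over the positions $1,\dots,s$ many times in succession, spending about $K\ln Q$ items per position in total. Sweeps over a shorter range do not replace these sweeps. Choosing the ranges is a form of online bidding, which is the source of the constant $\eu$. Finally, the secret can be bought cheaply only if a given set cover instance has a small solution.

The difficulty is that adaptive submodularity does not allow any observation to increase a marginal benefit. So the secret has to be valuable even though learning it changes no marginal benefit at all.

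The construction uses additive secret sharing as in \cite{BL88}. Its step-by-step release of information resembles lower bounds on rounds of adaptivity~\cite{AAK19}. The weights below are adapted from the dual solution for randomized online bidding in \cite{CKNY08}.

\paragraph{Parameters.} Call a pair of positive vectors $v,y\in\R^m$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{s=a}^b y_s\;\le\; b\sum_{s=a}^m v_s\qquad\text{for all }1\le a\le b\le m.
\end{equation}
Let $Y=\sum_s y_s$ and $Z=\sum_s s\,v_s$. Fix $p\ge1$ and an admissible pair for which all the numbers $w_s=v_s s^{1-p}$ are integers. In particular, $v_s\ge1$. The instance will contain $w_s$ copies of $f_s$. We prove hardness $(Y/Z-\varepsilon)\ln Q$, and choose $v$ and $y$ at the end.

Let $K\ge2$, $M>m$ and $R\ge2$ be integer constants, and set
\[\lambda=1-\frac1K,\qquad T=\lceil Y\rceil RM,\qquad N=2mTR,\qquad B=\lceil 2T\lambda^{-R}\rceil .\]
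We reduce from the following problem, which is NP-hard for every constant $T$~\cite{BGLR93,DS14}. Given a universe $U$, a family $\mathcal F$ of subsets of $U$ and an integer $\kappa$, distinguish the \emph{yes} case, where $\kappa$ sets cover $U$, from the \emph{no} case, where every cover has more than $T\kappa$ sets.

\paragraph{Items and outcomes.} The secret $\xi=(\xi_{s,j})$ is uniform in the group $\Gamma=\Z_N^{m\times M}$. There are two kinds of items.
\begin{itemize}
\item Every $F\in\mathcal F$ is a \emph{key item}, of cost $1/\kappa$.
\item Every triple $e=(u,\gamma,h)\in[m]\times\Gamma\times[K]$ is a \emph{work item}, of cost $1$. We call $u$ its position. Its \emph{$s$-depth} $d_s(e)$ is the largest $d\in\{0,\dots,M\}$ such that $\gamma_{s,j}=\xi_{s,j}$ for all $j\le d$.
\end{itemize}
An \emph{$s$-sweep} is a set consisting of exactly $R$ work items at each of the positions $1,\dots,s$.

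To \emph{share} a group element among a finite set means to give its members uniformly random group elements, conditioned on their sum being that element. Any proper subset of the shares is uniformly distributed, whichever element is shared. Given $\xi$, we perform the following sharings independently.
\begin{enumerate}
\item For every $s\in[m]$, every $0\le d<M$ and every $s$-sweep $A$, the symbol $\xi_{s,d+1}$ is shared among $A$. An item $e\in A$ displays this share if and only if $d_s(e)\ge d$.
\item For every set $A$ of $T$ work items, $\xi$ is shared among $A$. Each item of $A$ displays its share.
\item The secret $\xi$ is shared among $U$. The key item $F$ displays the shares of the elements of $F$.
\end{enumerate}
The outcome of an item consists of the shares that it displays and, for a work item $e$, the depths $d_1(e),\dots,d_m(e)$.

\paragraph{The utility functions.} For integers $a,b\ge0$ let
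\[G(a,b)=K^R\Big(\lambda^a\,(K-b)_+-K\lambda^{R+1}\Big)_+ .\]
This is an integer: it vanishes for $a>R$, and $K^R$ clears the denominators for $a\le R$. Since $K\lambda=K-1$, we have
\begin{equation}\label{eq:G}
G(a+1,0)=G(a,1),\qquad G(0,0)-G(1,0)=K^R,\qquad G(R,0)=(K-1)^R,\qquad G(a,K)=0 .
\end{equation}
For $0\le d<M$ let $W_d=B^{M-1-d}$ and $\beta_d=K^R\sum_{j=d+1}^{M-1}W_j$. Then $\beta_d<2K^RW_d/B$, so the choice of $B$ gives
\begin{equation}\label{eq:slack}
T\beta_d<W_d\,G(R,0).
\end{equation}

Fix $s$ and a partial realization $\psi$. Among the work items of $\dom(\psi)$ at position $u$, let $a_{u,d}$ count those of $s$-depth exactly $d$, and let $b_{u,d}$ count those of $s$-depth greater than $d$. Define
\begin{equation}\label{eq:res}
r_s(\psi)=\sum_{d=0}^{M-1}\Big(W_d\sum_{u=1}^s G(a_{u,d},b_{u,d})-\beta_d\sum_{u=1}^s a_{u,d}\Big)_+ .
\end{equation}
We call the term with index $d$ \emph{layer $d$}. The residual is an integer, and it is at most $Q_0=2mK^{R+1}B^{M-1}$. For any integer $Q\ge Q_0$ we set $f_s=Q-r_s$.

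The number of secrets and the number of work items are constants. Given $\xi$, the probability of a partial realization is either zero or an explicit product over the sharings. Hence $f_s$, $\Delta_s$ and posterior probabilities can be computed, and $\Phi$ can be sampled, in polynomial time.

\paragraph{Adaptive submodularity.} We now verify Definition~\ref{def:props}.

\begin{lemma}\label{lem:valid}
Each $f_s$ is monotone, coverable and adaptive submodular.
\end{lemma}
\begin{proof}
First fix a full realization, and view $r_s$ as a function of the set of selected items. The set functions $\lambda^{a_{u,d}}$ and $(K-b_{u,d})_+$ are nonnegative, nonincreasing and supermodular, and hence so is their product. The class of nonincreasing supermodular functions contains the constants and $-a_{u,d}$, and it is closed under nonnegative combinations and positive parts. So $f_s$ is monotone and submodular under every full realization. The $Ks$ items $(u,\xi,h)$ with $u\le s$ and $h\in[K]$ give $b_{u,d}\ge K$ for all $u\le s$ and all $d$, so they cover $f_s$.

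We claim that, for every $\psi$ and every $e\notin\dom(\psi)$, the gain $r_s(\psi)-r_s(\psi\cup(e,\Phi_e))$ is the same under all realizations that extend $\psi$. This implies adaptive submodularity. Indeed, for $\psi\preccurlyeq\psi'$ we can then evaluate both $\Delta_s(e|\psi)$ and $\Delta_s(e|\psi')$ under one realization extending $\psi'$, where $f_s$ is submodular.

The claim is clear unless $e$ is a work item at a position $u_0\le s$ and $\psi$ does not determine $d_s(e)$. In that case let $d<M$ be the smallest possible value of $d_s(e)$. Both $d_s(e)=d$ and $d_s(e)>d$ are possible, so $\psi$ does not determine $(\xi_{s,1},\dots,\xi_{s,d+1})$. This has three consequences for $\dom(\psi)$.
\begin{itemize}
\item It contains fewer than $T$ work items.
\item It contains no item of $s$-depth greater than $d$.
\item It contains no $s$-sweep of items of $s$-depth $d$. One item of such a sweep would determine the first $d$ symbols, and the shares would determine the next.
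\end{itemize}
So in every layer $j\ge d$, all $b_{u,j}$ are zero and some $u\le s$ has $a_{u,j}<R$. By \eqref{eq:G}, the $G$-term of this position is at least $G(R,0)$ both before and after $e$ is added. By \eqref{eq:slack}, we may therefore drop the outer positive part in these layers of \eqref{eq:res}.

Let $d'\ge d$ be the realized depth of $e$. The gain in the layers below $d$ does not depend on $d'$. By the first identity in \eqref{eq:G}, neither does the decrease of $G(a_{u_0,d},b_{u_0,d})$. In the layers above $d$, all counts are zero before $e$ is added. So if $d'<M$, the remaining gain is
\[K^R\sum_{j=d+1}^{d'}W_j+\beta_{d'}=\beta_d .\]
If $d'=M$, it is $K^R\sum_{j=d+1}^{M-1}W_j=\beta_d$ as well. This proves the claim.
\end{proof}

\paragraph{The optimal policy in the yes case.} Select at most $\kappa$ key items that cover $U$. This takes time at most $1$ and reveals $\xi$. Then select the $K$ items $(u,\xi,h)$ for $u=1,\dots,m$ in turn. The function $f_s$ is covered by time $1+Ks\le(K+1)s$. Since $\sum_s w_ss^p=Z$, the optimum is at most
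\begin{equation}\label{eq:yes}
(K+1)\,Z^{1/p}.
\end{equation}

\paragraph{Any policy in the no case.} We first bound the cost of sweeping.

\begin{lemma}\label{lem:sweep}
Given a sequence of work items, let $t_s$ be the length of its shortest prefix that can be cut into $M$ intervals, each containing an $s$-sweep. If $t_m$ exists, then $\sum_s v_st_s\ge R(M-m)Y$.
\end{lemma}
\begin{proof}
We have $0=t_0\le t_1\le\dots\le t_m$. Call $(t_{a-1},t_a]$ phase $a$. For each $s$, fix $M$ intervals as in the definition of $t_s$, and let $x_{a,s}$ be the number of them that lie inside phase $a$. Each phase boundary splits at most one interval, so $\sum_{a\le s}x_{a,s}\ge M-m$.

Fix $a$. For $1\le j\le\max_{s\ge a}x_{a,s}$, let $b_j$ be the largest $s\ge a$ with $x_{a,s}\ge j$. The sequence $b_j$ is nonincreasing. If $b_j\ge u$, then phase $a$ contains at least $Rj$ items at position $u$. Summing over the positions gives $t_a-t_{a-1}\ge R\sum_j b_j$. By \eqref{eq:adm},
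\[(t_a-t_{a-1})\sum_{s\ge a}v_s\;\ge\;R\sum_j\sum_{s=a}^{b_j}y_s\;\ge\;R\sum_{s\ge a}y_s\,x_{a,s}.\]
Summing over $a$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:no}
In the no case, the cover times of any policy satisfy $\sum_s v_s\,\E[C_s]\ge(R-1)(M-m)Y$.
\end{lemma}
\begin{proof}
We may assume that the policy is deterministic. We consider only the items completed before time $T$. They include fewer than $T$ work items and fewer than $T\kappa$ key items, so no sharing of type 2 or 3 is fully displayed.

At any moment, let the \emph{level} $\ell_s$ be the smallest $d<M$ such that the selected items contain no $s$-sweep of items of $s$-depth at least $d$. If there is no such $d$, let $\ell_s=M$. Levels never decrease. Call a work item $e$ \emph{lucky} if, for some $s$, its depth $d_s(e)$ exceeds the value of $\ell_s$ just before $e$ was selected.

Condition on a history $\psi$ with no lucky item. The shares of incompletely displayed sharings are uniform whatever $\xi$ is. So the posterior of $\xi$ is uniform over the secrets that agree with the displayed depths and the fully displayed sharings. All of these constraints are equalities or inequalities on single symbols. Suppose that $\ell_s<M$. No sharing of $\xi_{s,\ell_s+1}$ is fully displayed, and no selected item has $s$-depth above $\ell_s$. Thus the only constraints on this symbol exclude one value for each selected item of $s$-depth $\ell_s$. The symbol is therefore uniform over at least $N-T$ values, and the next work item is lucky with probability at most $m/(N-T)$. Hence a lucky item is completed before time $T$ with probability at most $mT/(N-T)\le1/R$.

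It remains to show that $\sum_s v_sC_s\ge R(M-m)Y$ when this does not happen. If some $C_s\ge T$, this follows from $v_s\ge1$ and the choice of $T$. So let all $C_s<T$.

While $d=\ell_s<M$, all $b_{u,d}$ are zero and some $u\le s$ has $a_{u,d}<R$. Layer $d$ of $r_s$ is then positive by \eqref{eq:slack}. So $\ell_s=M$ at time $C_s$. The sweep that raises $\ell_s$ above $d$ consists of items of $s$-depth at least $d$. None of them is lucky, so all of them were selected after $\ell_s$ reached $d$. The work items selected by time $C_s$ can thus be cut into $M$ intervals, each containing an $s$-sweep. So $C_s\ge t_s$, and Lemma~\ref{lem:sweep} applies.
\end{proof}

\paragraph{The gap.} Apply Jensen's inequality with the probabilities $sv_s/Z$. In the no case, every policy satisfies
\[\cost_p=Z^{1/p}\Big(\sum_s\frac{sv_s}{Z}\,\E\big[(C_s/s)^p\big]\Big)^{1/p}\ge Z^{1/p}\,\frac{\sum_s v_s\E[C_s]}{Z}\ge Z^{1/p}\,(R-1)(M-m)\,\frac YZ .\]
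Compared with \eqref{eq:yes}, this is a gap of $\frac{(R-1)(M-m)}{K+1}\cdot\frac YZ$.

Fix $K$ and $M$. As $R\to\infty$, we have $\ln Q_0=R\big(\ln K+(M-1)\ln\frac1\lambda\big)+O(\ln R)$. Given a large $Q$, take the largest $R$ for which $Q_0\le Q$. Since $\ln\frac1\lambda\le\frac1{K-1}$, we get $\ln Q\le(1+o(1))\,R\,(\ln K+\frac M{K-1})$. So the gap is at least
\[(1-o(1))\cdot\frac{M-m}{(K+1)\big(\ln K+\frac{M}{K-1}\big)}\cdot\frac YZ\cdot\ln Q .\]
The first fraction tends to $\frac{K-1}{K+1}$ as $M\to\infty$. Choosing $K$, then $M$, and then $Q$ large, the gap exceeds $(Y/Z-\varepsilon)\ln Q$. This proves that approximating the optimum within this factor is NP-hard.

The total cost of all items is polynomially bounded. So the cost of an efficient policy can be estimated to any constant accuracy by simulation. A policy with ratio below the gap would thus give $NP\subseteq BPP$, which implies $NP=RP$.

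\paragraph{Choosing the weights.} For part (a), take $p=1$, $m=k$, $v_s=1$ and $y_s=k$. Condition \eqref{eq:adm} reads $k(b-a+1)\le b(k-a+1)$, which holds because $b\le k$. Here $Y/Z=2k/(k+1)$.

For part (b), define $v$ by $\sum_{s\ge a}v_s=(a+1)/a^2$ for $a\in[m]$, and let $y_s=\eu\ln\frac{s+1}s$. The $v_s$ are positive. Since $\eu\ln x\le x$ and $a\le b$,
\[\sum_{s=a}^b y_s=\eu\ln\frac{b+1}a\le\frac{b+1}{a}\le b\cdot\frac{a+1}{a^2},\]
so the pair is admissible. We have $Y=\eu\ln(m+1)$ and $Z=\sum_{a}(a+1)/a^2\le\ln m+3$. Hence $Y/Z\ge\eu-o(1)$ as $m\to\infty$. Admissibility is preserved when both vectors are scaled, and when $v$ is increased. Scaling by a large factor and rounding each $v_ss^{1-p}$ up to an integer changes $Y/Z$ arbitrarily little. This completes the proof of Theorem~\ref{thm:hard}.

\section{Matching Upper Bounds for Greedy}\label{sec:upper}
Let $\sigma$ be an optimal deterministic policy. Let $C_i^*=C_i(\sigma)$, and let $X_1\le\dots\le X_k$ be these cover times in sorted order. Both upper bounds rest on the following version of the standard comparison between greedy and a truncated optimal policy~\cite{GK11,ACN}.

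\begin{lemma}\label{lem:compare}
Let $\psi$ be a partial realization with some function uncovered, and let $\nu$ be the maximum score at $\psi$ in Algorithm~\ref{alg}. Let $z\ge0$, $b\in[k]$ and $\tau=\min\{z,X_b\}$. Then
\[\sum_{i:\,r_i(\psi)>0}r_i(\psi)^\theta\,\Pr[C_i^*\le\tau\mid\psi]\;\le\;\nu\cdot\E[\tau\mid\psi].\]
\end{lemma}
\begin{proof}
Let $F=\sum_{i:\,r_i(\psi)>0}r_i(\psi)^{\theta-1}f_i$, with the coefficients held fixed. Let $o_h$ be the $h$-th item of $\sigma$, and let $P_h$ be the partial realization of its first $h$ items. Item $o_h$ is completed by time $\tau$ exactly when it ends by time $z$ and $P_{h-1}$ covers fewer than $b$ functions. This event and the item $o_h$ are determined by $P_{h-1}$.

Conditioning on $\psi$ and on $P_{h-1}=\chi$ is the same as conditioning on $\psi\cup\chi$. Under this conditioning, $F(\psi\cup P_h)-F(\psi\cup P_{h-1})$ is zero if $o_h\in\dom(\psi)$. Otherwise, its expectation is at most $\nu c_{o_h}$ by adaptive submodularity. Let $P$ be the partial realization seen by $\sigma$ up to time $\tau$. Summing over $h$ gives
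\[\E[F(\psi\cup P)-F(\psi)\mid\psi]\le\nu\,\E[\tau\mid\psi].\]
By monotonicity, $f_i(\psi\cup P)-f_i(\psi)$ is nonnegative, and it equals $r_i(\psi)$ when $C_i^*\le\tau$.
\end{proof}

In both proofs, step $j$ of the greedy policy selects an item of cost $c_j$ and score $\nu_j$. It ends at time $t_j$ with the partial realization $\psi_j$. Note that $c_j$, $\nu_j$ and $t_j$ are determined by $\psi_{j-1}$. We write $C_i$ for the greedy cover times.

\subsection{Any Number of Functions}
Here we prove Theorem~\ref{thm:alg}. Let $\Lambda=\ln Q+p+1$, so that $\theta=p/\Lambda$. Define $V(r)=r^\theta$ for $r\ge1$, and $V(0)=1-\theta$. For integers $r\ge1$ and $0\le r'\le r$,
\begin{equation}\label{eq:V}
V(r)-V(r')\ge\theta\,r^{\theta-1}(r-r').
\end{equation}
For $r'\ge1$ this is concavity, and for $r'=0$ it is equivalent to $r^\theta\ge1$.

Let $V_i(t)$ be the value of $V$ at the residual of $f_i$ at time $t$. Let $\nu(t)$ be the score of the item being selected at time $t$, or zero if the policy has stopped. Apply Lemma~\ref{lem:compare} to the partial realization at time $t$, with $b=k$ and $z=t/\Lambda$, and take expectations:
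\[\sum_i\E\big[V_i(t)\,\one\{\Lambda C_i^*\le t<C_i\}\big]\le\frac t\Lambda\,\E[\nu(t)].\]
Multiplying by $p\,t^{p-1}$ and integrating over $t$,
\begin{align*}
\sum_i\E\int_0^{C_i}V_i(t)\,\one\{t\ge\Lambda C_i^*\}\,p\,t^{p-1}dt
&\le\theta\,\E\int_0^\infty t^p\,\nu(t)\,dt\;\le\;\theta\,\E\sum_j t_j^p\,c_j\nu_j\\
&\le\sum_i\E\sum_j t_j^p\,\big(V(r_i(\psi_{j-1}))-V(r_i(\psi_j))\big)\\
&=\sum_i\E\int_0^{C_i}\big(V_i(t)-V(0)\big)\,p\,t^{p-1}dt .
\end{align*}
The third inequality is \eqref{eq:V}, in expectation given $\psi_{j-1}$. The equality holds because $V_i(t)-V(0)$ is the total decrease of $V_i$ after time $t$. Rearranging and using $V_i(t)\le Q^\theta$,
\[(1-\theta)\sum_i\E[C_i^p]\le\sum_i\E\int_0^{\min\{C_i,\Lambda C_i^*\}}V_i(t)\,p\,t^{p-1}dt\le Q^\theta\Lambda^p\sum_i\E[(C_i^*)^p].\]
The approximation ratio is therefore at most $\Lambda\,Q^{1/\Lambda}(1-p/\Lambda)^{-1/p}$. (Trade-offs of this shape also arise in the LP rounding of \cite{BBFT21} for min-sum and min-latency set cover.)

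With $x=(p+1)/\Lambda\in(0,1]$, this ratio equals $\Lambda\,h(x)$, where $h(x)=\eu^{1-x}\big(1-\frac{px}{p+1}\big)^{-1/p}$. The function $h$ is log-convex on $[0,1]$, and hence convex. So
\[\Lambda\,h(x)\le\Lambda(1-x)\,h(0)+\Lambda x\,h(1)=\eu\ln Q+(p+1)^{1+1/p},\]
which proves Theorem~\ref{thm:alg}. If scores are only maximized up to a factor $1+\varepsilon$, the same proof with $z=t/((1+\varepsilon)\Lambda)$ loses this factor. So finite precision is enough.

\paragraph{The need for reweighting.} The policy $\pi_0$ can have ratio arbitrarily close to $4H_Q$. Take a min-sum set cover instance on which greedy has ratio close to $4$~\cite{BHK99,FLT04}, and let $S_h$ be the set of elements newly covered in its $h$-th step. For each element $i$, let $f_i$ count the covered pairs in $\{i\}\times[Q]$. Each original set $S$ covers $S\times[Q]$ at cost $1$. Add items $(h,j)$ that cover $S_h\times\{j\}$ at cost $1/j$.

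For $h=1,2,\dots$, the policy $\pi_0$ may select $(h,Q),\dots,(h,1)$ in turn. Each of these items has score $|S_h|$ when it is selected, and no item has a larger score. This multiplies every greedy cover time by $H_Q$, while the optimum does not increase.

\subsection{Two Functions}
Here we prove Theorem~\ref{thm:two}. Let $\theta=0$, $L=1+\ln Q$ and $\delta=L^{-3/4}$. Let $n_j\in\{1,2\}$ be the number of uncovered functions before step $j$. The greedy cost is $GRD=\E\sum_j n_jc_j$, and the optimum is $OPT=\E[X_1+X_2]$. The \emph{gain} of step $j$ is
\[g_j=\sum_{i:\,r_i(\psi_{j-1})>0}\frac{r_i(\psi_{j-1})-r_i(\psi_j)}{r_i(\psi_{j-1})}\;\le\;2,\]
and its conditional mean is $\bar g_j=\E[g_j\mid\psi_{j-1}]=c_j\nu_j$. Since $(r-r')/r\le H_r-H_{r'}$, each function contributes at most $H_Q\le L$ to the total gain.

\paragraph{Charging the steps.} Call step $j$ \emph{early} if $n_j=2$ and $\sum_{h<j}g_h<L$, and \emph{late} otherwise. This is determined by $\psi_{j-1}$, and all early steps precede all late steps. Define
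\[A_j=\begin{cases}\frac43\min\{X_1,\delta t_j\}+\frac13\min\{X_2,\delta t_j\}&\text{if $j$ is early,}\\[2pt] \min\{X_2,\delta t_j\}&\text{if $j$ is late.}\end{cases}\]
Lemma~\ref{lem:compare} with $z=\delta t_j$, for $b=2$ and for $b=1$, gives
\begin{align*}
n_jc_j\Pr[X_2\le\delta t_j\mid\psi_{j-1}]&\le\bar g_j\,\E[\min\{X_2,\delta t_j\}\mid\psi_{j-1}],\\
c_j\Pr[X_2\le\delta t_j\mid\psi_{j-1}]&\le\bar g_j\,\E[\min\{X_1,\delta t_j\}\mid\psi_{j-1}]\qquad\text{if }n_j=2 .
\end{align*}
For a late step we use the first inequality. For an early step we add $\frac13$ of the first to $\frac43$ of the second. In both cases,
\[n_jc_j\Pr[X_2\le\delta t_j\mid\psi_{j-1}]\le\bar g_j\,\E[A_j\mid\psi_{j-1}].\]
The steps with $\delta t_j<X_2$ take total time at most $X_2/\delta$. Hence
\begin{equation}\label{eq:charge}
GRD\le\frac2\delta\,OPT+\E\sum_j g_jA_j+\E\sum_j(\bar g_j-g_j)A_j .
\end{equation}

The early steps have total gain at most $L+2$. The late steps have total gain at most $L$: when they begin, either one function is covered, or at least $L$ of the possible $2L$ has already been gained. So, under every realization,
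\begin{equation}\label{eq:path}
\sum_j g_jA_j\le(L+2)\big(\tfrac43X_1+\tfrac13X_2\big)+L\,X_2\le\tfrac43(L+2)(X_1+X_2).
\end{equation}

\paragraph{The correlation term.} The last term of \eqref{eq:charge} need not vanish, because $A_j$ depends on the optimal policy's cover times, which may be correlated with $g_j$. We bound it through the martingale $D_j=\sum_{h\le j}t_h(\bar g_h-g_h)$. Let $D^*=\max_j|D_j|$.

The ratio $A_j/t_j$ is nonincreasing over the early steps, where it lies in $[0,\frac53\delta]$. It is also nonincreasing over the late steps, where it lies in $[0,\delta]$. Summation by parts on these two ranges gives
\begin{equation}\label{eq:abel}
\sum_j(\bar g_j-g_j)A_j=\sum_j\frac{A_j}{t_j}(D_j-D_{j-1})\le\tfrac53\delta D^*+2\delta D^*\le4\delta D^* .
\end{equation}

For $\ell\in\Z$, let $J_\ell$ be the set of steps with $2^{\ell-1}<t_j\le2^\ell$, and let $q_\ell=\Pr[J_\ell\neq\emptyset]$. Whether $j\in J_\ell$ is determined by $\psi_{j-1}$. So the increments of $D$ in $J_\ell$ form a martingale, and the second moment of its final value is at most
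\[4^\ell\,\E\sum_{j\in J_\ell}g_j^2\le4^\ell\cdot4L\,q_\ell .\]
By Doob's inequality, its maximum absolute value has second moment at most $4^\ell\cdot16L\,q_\ell$. This maximum is zero when $J_\ell=\emptyset$, so by Cauchy--Schwarz its mean is at most $4\sqrt L\cdot2^\ell q_\ell$. Also, $\sum_{\ell:\,J_\ell\ne\emptyset}2^\ell\le4\max\{C_1,C_2\}$. Summing over $\ell$, we obtain
\begin{equation}\label{eq:mart}
\E[D^*]\le16\sqrt L\cdot GRD .
\end{equation}
Combining \eqref{eq:charge}--\eqref{eq:mart},
\[\big(1-64L^{-1/4}\big)\,GRD\le\Big(\tfrac43(L+2)+2L^{3/4}\Big)\,OPT,\]
which proves Theorem~\ref{thm:two}.

\section{Comparison with Deterministic Items}
Finally, we prove Proposition~\ref{prop:det}. With deterministic items, a solution can be built in one order and executed in another. The instance of Section~\ref{sec:hard} prevents this, because each sweep depends on the outcomes of the previous one.

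Let $\varepsilon=1/(1+\ln(kQ))$. Guess the order in which the optimum covers the functions, say $1,\dots,k$, and guess numbers $z_i$ with $C_i^*\le z_i\le(1+\varepsilon)C_i^*$. For fixed $k$ there are polynomially many guesses. Start with $S_1=\dots=S_k=\emptyset$. While some $r_i(S_i)>0$, solve the linear system
\[0\le x_{e,1}\le\dots\le x_{e,k}\le1,\qquad\sum_e c_e\,x_{e,i}\le z_i,\qquad\sum_e\big(f_i(S_i\cup\{e\})-f_i(S_i)\big)\,x_{e,i}\ge r_i(S_i),\]
with the first constraint for all $e\in E$ and the others for all $i\in[k]$. If it is infeasible, abandon the guess. Otherwise, draw $e\in E$ and $\alpha\in(0,1]$ uniformly, and add $e$ to every $S_i$ with $x_{e,i}\ge\alpha$. The sets stay nested. At the end, output the items of $S_1$, then those of $S_2\setminus S_1$, and so on.

For the correct guess the system is always feasible. Indeed, by submodularity, we may let $x_{e,i}$ indicate that the optimum selects $e$ by time $C_i^*$.

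In expectation, each iteration removes at least a $1/n$ fraction of $r=\sum_i r_i(S_i)$, and so it decreases $H_r$ by at least $1/n$. The expected number of iterations is therefore at most $nH_{kQ}$, for any guess. Each iteration adds expected cost at most $z_i/n$ to $S_i$. So for the correct guess, the expected cover time of $f_i$ is at most
\[z_i\,H_{kQ}\le(1+\varepsilon)(1+\ln(kQ))\,C_i^*=(\ln Q+\ln k+2)\,C_i^* .\]
Returning the best order over all guesses proves the proposition.

\end{document}
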